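# Tight query complexity of Lipschitz geodesically convex optimization on products of hyperbolic spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On high-dimensional hyperbolic space, minimizing an $M$-Lipschitz geodesically convex (g-convex) function to accuracy $\epsilon Mr$ takes $\Theta(\zeta_r/\epsilon^2)$ first-order queries, where $r$ bounds the distance to a minimizer and $\zeta_r=r/\tanh r$. We ask how many mutually curved directions are needed for curvature and accuracy to multiply in this way. On products of arbitrarily many $m$-dimensional hyperbolic spaces, we prove that the query complexity is
$$
\Theta\Big(\frac1{\epsilon^2}+\frac{\zeta_r}{\epsilon}\min\Big\{\sqrt m,\frac1\epsilon\Big\}\Big),
$$
with universal constants and no logarithmic factors. On products of hyperbolic planes, this improves the subgradient bound by a factor of up to $1/\epsilon$. The upper bound comes from a Hilbert-space factorization of the squared distance, which turns subgradients into linear cuts. The lower bound comes from a resisting oracle that reuses the same few directions at every scale.

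## 1 Introduction

We study the problem $\min_{x\in\mathcal M}f(x)$, where $f$ is g-convex and
$$
\mathcal M=(\mathbb H^m)^n
$$
is the Riemannian product of $n$ hyperbolic spaces of dimension $m\ge2$ and curvature $-1$.

In several applications the dimension is large because $n$ is large, while $m$ is $2$ or $3$. Examples are denoising of images with hyperbolic pixel values (Bergmann, Persch and Steidl, 2016) and the marginal problem for $n$ qubits (Bürgisser et al., 2018). Such products also serve as embedding spaces (Gu et al., 2019).

Criscitiello (2026) showed that on hyperbolic space one must pay for curvature and accuracy multiplicatively. His hard function uses about $\zeta_r/\epsilon^2$ orthogonal directions, *every two of which span a curved plane*. The space $(\mathbb H^2)^n$ has unbounded dimension and the same curvature lower bound, but no three such directions. Does the multiplicative law survive there? If not, how large must $m$ be for it to return?

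### 1.1 Function class and query complexity

Fix $o\in\mathbb H^m$ and let $x_{\rm ref}=(o,\dots,o)$. We consider globally g-convex, $M$-Lipschitz functions on $(\mathbb H^m)^n$ with a global minimizer in the closed ball $B(x_{\rm ref},r)$. We write $f^*=\min f$.

An *oracle* is a map $x\mapsto(f(x),g(x))$ with $g(x)\in\partial f(x)$, meaning that
$$
f(y)\ge f(x)+\langle g(x),\log_x y\rangle\qquad\text{for all }y .
$$
A deterministic algorithm knows $m,n,r,M,\epsilon$. It may query any point and compute freely between queries. Let $T^{(m)}_{\epsilon,r}$ be the least $T$ such that, **for every $n$**, some algorithm makes a query with $f(x)-f^*\le\epsilon Mr$ among its first $T$, for every such $f$ and every oracle. By scaling, this number does not depend on $M$. The oracle model is that of Criscitiello (2026).

Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line.

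### 1.2 Earlier bounds and the main result

The sectional curvatures of $\mathcal M$ lie in $[-1,0]$, so the subgradient analysis of Zhang and Sra (2016) gives
$$
T^{(m)}_{\epsilon,r}\le C\zeta_r/\epsilon^2. \tag{subgradient bound}
$$
Curvature-dependent lower bounds began with Hamilton and Moitra (2021) and Criscitiello and Boumal (2022, 2023). Criscitiello (2026) and Wu et al. (2026) independently matched the subgradient bound on $\mathbb H^m$ with $m$ of order $\zeta_r/\epsilon^2$. For small $m$, these results leave a polynomial gap. We close it for every $m$.

**Theorem 1.1 (Tight complexity on products).** *There is a universal $\epsilon_0>0$ such that, for all $m\ge2$, $r>0$ and $0<\epsilon\le\epsilon_0$,*
$$
c\Big(\frac1{\epsilon^2}+\frac{\zeta_r}{\epsilon}\min\Big\{\sqrt m,\frac1\epsilon\Big\}\Big)
\le T^{(m)}_{\epsilon,r}\le
C\Big(\frac1{\epsilon^2}+\frac{\zeta_r}{\epsilon}\min\Big\{\sqrt m,\frac1\epsilon\Big\}\Big).
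$$

The theorem has three consequences.

- For fixed $m$, the complexity is $\Theta(\epsilon^{-2}+\zeta_r/\epsilon)$. In general this is neither the multiplicative rate $\zeta_r/\epsilon^2$ nor the additive rate $\zeta_r+\epsilon^{-2}$.
- The Euclidean rate $\epsilon^{-2}$ holds up to radius $1/(\epsilon\sqrt m)$, which can be far beyond the scale on which $\mathcal M$ looks flat.
- For large $r$, the multiplicative law holds exactly when $m$ is at least of order $\epsilon^{-2}$.

Since $r\le\zeta_r\le1+r$, it suffices to prove the theorem with $r$ in place of $\zeta_r$. The upper bound counts queries only. We do not claim an efficient implementation.

**Related work.** Riemannian cutting-plane methods depend logarithmically on $1/\epsilon$, but polynomially on the total dimension (Rusciano, 2020; Criscitiello, Martínez-Rubio and Boumal, 2023; Hu and Simchi-Levi, 2026). They therefore give no bound on $T^{(m)}_{\epsilon,r}$.

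Our algorithm descends from the center-of-gravity method and its Bayesian form (Gilad-Bachrach, Navot and Tishby, 2004). In Euclidean space, Bullins et al. (2026) showed that the subgradient rate can be beaten over small sets such as the $\ell_1$ ball; see also Loginov et al. (2026). Section 4 proves the version of that phenomenon which we need. The new point is that a ball in $(\mathbb H^m)^n$ behaves like a small subset of a Hilbert space.

### 1.3 Constructions and geometric ideas

**Linearizing the first-order supports.** The function $y\mapsto\langle g,\log_xy\rangle$ is not g-convex. We make it affine by replacing $y$ with a feature vector $\theta(y)$. The features of a hyperbolic ball of radius $R\ge1$ have norm $O(R^{3/2})$. The ball has metric entropy $O(mR)$, so its features have Gaussian width $O(\sqrt m\,R^2)$.

> **The width is quadratic in the radius.** It therefore adds over the factors as squared distances do, and the number of factors drops out.

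A centroid method in feature space then reaches additive accuracy $\delta$ in $O(r^2/\delta^2+\sqrt m\,r^2/\delta)$ queries, when $M=1$. Each query is a barycenter of finitely many points with signed weights, as in Pennec (2018).

**Reusing directions.** For the lower bound with $m\le\epsilon^{-2}$, we use $k\approx1/(m\epsilon^2)$ factors and hide a point at distance $D=r/\sqrt k$ in each. Every factor must then resist about $mD$ queries. The earlier tight constructions spend a dimension per query, which we cannot afford. We instead hide a boundary point in nested cubes and reveal one sign per query, following Nemirovsky and Yudin (1983). The difficulty is to keep the function g-convex without losing slope from one scale to the next.

**Organization.** Section 2 collects background. Sections 3 and 4 prove the upper bound, and Sections 5 and 6 prove the lower bound.

## 2 Background

### 2.1 Log-concave measures

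We use Dudley's entropy bound, Gaussian concentration, and the following three facts.

- **Grünbaum's inequality.** Under a log-concave probability density, every closed halfspace containing the centroid has mass at least $1/e$ (see Lovász and Vempala, 2007).
- **Functional Santaló inequality.** If $\Psi$ is even and convex on $\mathbb R^d$, with Legendre transform $\Psi^*$ and $0<\int e^{-\Psi}<\infty$, then $\int e^{-\Psi}\int e^{-\Psi^*}\le(2\pi)^d$ (due to Ball; see Artstein-Avidan, Klartag and Milman, 2004).
- **Hensley's inequality.** An even log-concave probability density $p$ on $\mathbb R$ has variance at most $1/(2p(0)^2)$ (Hensley, 1980).

### 2.2 The half-space model and a convexity test

For the lower bound, write $\mathbb H^{q+1}=\{(u,z):u\in\mathbb R^q,\ z>0\}$, with metric $(|du|^2+dz^2)/z^2$ and $o=(0,1)$. Along a unit-speed geodesic, put $u'=za$ and $z'=zb$. Then $|a|^2+b^2=1$, and the geodesic equations read $a'=ba$ and $b'=-|a|^2$. In particular,
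$$
(\log z)''=-|a|^2. \tag{1}
$$
For smooth $V(u,z)$ and $s=V/z$, differentiation gives
$$
s'=V_u\cdot a-(s-V_z)b,\qquad s''=s-V_z+z\,D^2V[(a,b),(a,b)], \tag{2}
$$
where $D^2$ is the Euclidean Hessian. For smooth $Q(u)$, it gives
$$
(Q/z^2)''=D^2Q[a,a]-2b\,\nabla Q\cdot a/z+(2|a|^2+4b^2)Q/z^2 .
$$
Take $Q=N^{4/3}$ with $N>0$. The terms containing $\nabla N$ or $b$ then form the square $\big(\tfrac23N^{-1/3}\nabla N\cdot a-2bN^{2/3}/z\big)^2$, so
$$
(N^{4/3}/z^2)''\ge\tfrac43N^{1/3}D^2N[a,a]. \tag{3}
$$

A *support* of $h$ at $x$ is a smooth function defined near $x$ that lies below $h$ and equals $h$ at $x$.

**Lemma 2.1 (Convexity test).** *Let $h$ be continuous. Suppose that at each point $h$ has a support whose Riemannian Hessian there is positive semidefinite and whose gradient there has norm at most $L$. Then $h$ is g-convex and $L$-Lipschitz, and these gradients are subgradients.*

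*Proof.* Along a geodesic, for any $\eta>0$, the function $h(t)+\eta t^2$ minus an affine function has no interior local maximum. Hence $h$ is convex along the geodesic. Its right derivative is at least that of the support, which gives the subgradient inequality. The Lipschitz bound follows. ∎

We also use the following lift.

**Lemma 2.2 (Criscitiello, 2026, Lemma 5.1).** *Let $\mathcal N\subseteq\mathbb H^m$ be totally geodesic of positive dimension, and let $h:\mathcal N\to\mathbb R$ be g-convex and $L$-Lipschitz. Then*
$$
x\mapsto h(\operatorname{Proj}_{\mathcal N}x)+L\log\cosh\operatorname{dist}(x,\mathcal N)
$$
*is g-convex and $L$-Lipschitz. A subgradient at $x$ is obtained from any subgradient of $h$ at $\operatorname{Proj}_{\mathcal N}x$, by a formula that does not otherwise involve $h$.*

## 3 Linearizing the squared distance

**Proposition 3.1 (Factorization).** *There are a real Hilbert space $\mathcal H$ and maps $\Phi,\theta:\mathbb H^m\to\mathcal H$ and $\varphi:\mathbb H^m\to\mathbb R$ such that*
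$$
\tfrac12\operatorname{dist}(x,y)^2=\tfrac12\operatorname{dist}(x,o)^2+\langle\Phi(x),\theta(y)\rangle+\varphi(y). \tag{factorization}
$$
*The map $\Phi$ is globally $1$-Lipschitz, and $\theta(o)=0$. For every $R\ge1$, on $B(o,R)$ the map $\theta$ is $CR$-Lipschitz and satisfies $\|\theta\|\le CR^{3/2}$. The constant does not depend on $m$.*

*Proof.* Use the hyperboloid model, with $x=(x_0,\bar x)$ and $o=(1,0)$. Put $X=\bar x/x_0$, $Y=\bar y/y_0$ and $p=X\cdot Y$. Then
$$
t:=\cosh\operatorname{dist}(x,y)=x_0y_0(1-p).
$$
We write $\frac12\operatorname{arccosh}^2t=\frac12\log^2(2t)+\mathcal R(t)$ and expand both terms in powers of $p$. The analogous expansion of $\log t$ gives the classical Hilbert embedding associated with $\log\cosh\operatorname{dist}$ (Faraut and Harzallah, 1974).

Below, $\partial$ denotes the coordinatewise derivative along a unit-speed geodesic. By Minkowski's inequality, a bound on its norm is a Lipschitz bound.

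**Tensor powers.** Define
$$
\alpha(x)=\log(\sqrt2\,x_0),\qquad \psi_j(x)=X^{\otimes j}/\sqrt j\quad(j\ge1),\qquad \tau=|X|^2=1-x_0^{-2}.
$$
Then $|\partial\alpha|\le1$ and $0<\alpha\le1+\operatorname{dist}(o,x)$. In the Klein coordinate $X$, unit speed means
$$
\frac{|\partial X|^2}{1-\tau}+\frac{(X\cdot\partial X)^2}{(1-\tau)^2}=1.
$$
Call the first summand $w$. The product rule gives
$$
\mu_j:=\|\partial\psi_j\|^2=w(1-\tau)\tau^{j-1}+(1-w)(1-\tau)^2(j-1)\tau^{j-2}.
$$
This is a mixture of the geometric distribution with mean $x_0^2$ and its convolution with itself. Therefore
$$
\sum_j\mu_j=1,\qquad \sum_jj\mu_j\le2x_0^2,\qquad \mu_j\le x_0^{-2}. \tag{4}
$$

Let $H_j=1+\dots+1/j$ and $H_0=0$, so that $\frac12+\log j\le H_j\le1+\log j$ for $j\geq 1$. We claim that
$$
\sum_jH_j^2\mu_j\le(1+2\alpha)^2,\qquad \alpha^2\sum_j\frac{\mu_j}{H_j^2}\le C. \tag{5}
$$
The first bound is Jensen's inequality for $(1+\log j)^2$, which is concave on $[1,\infty)$. For the second, the indices $j\le x_0$ carry mass at most $1/x_0$, and all other indices have $H_j\ge\alpha$.

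Since $\|\psi_j\|^2=\tau^j/j$, we also have
$$
\sum_j\|\psi_j\|^2\le2\alpha,\qquad \sum_j\frac{\|\psi_j\|^2}{H_j^2}\le C,\qquad \sum_jH_j^2\|\psi_j\|^2\le C(1+\alpha)^3. \tag{6}
$$
In the last sum, the indices $j\le x_0^2$ contribute at most $(1+2\alpha)^3$. The others satisfy $\tau^j/j\le(1-\tau)\tau^{j-1}$, so Jensen's inequality applies again.

**The main term.** We have $\log(2t)=\alpha(x)+\alpha(y)+\log(1-p)$, and
$$
-\log(1-p)=\sum_{j\ge1}\frac{p^j}j,\qquad \tfrac12\log^2(1-p)=\sum_{j\ge1}H_{j-1}\frac{p^j}j,\qquad \frac{p^j}j=\langle\psi_j(x),\psi_j(y)\rangle .
$$
It follows that $\frac12\log^2(2t)=\frac12\alpha(x)^2+\frac12\alpha(y)^2+\langle A_1(x),B_1(y)\rangle$, where
$$
A_1=\Big(\alpha,\ \Big(\frac{H_{j-1}-\alpha}{H_j}\psi_j\Big)_j,\ (-\psi_j)_j\Big),\qquad
B_1=\big(\alpha,\ (H_j\psi_j)_j,\ (\alpha\psi_j)_j\big).
$$
By (4)–(6),
$$
\|\partial A_1\|\le C,\qquad \|B_1\|\le C(1+\alpha)^{3/2},\qquad \|\partial B_1\|\le C(1+\alpha).
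$$

**The remainder.** The function $\operatorname{arccosh}^2t$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$, and equals $(\log(2t)+O(|t|^{-2}))^2$ there as $|t|\to\infty$. So $G(\beta)=e^\beta\mathcal R(e^\beta)$ is holomorphic for $|\operatorname{Im}\beta|<\pi$. It decays exponentially as $\operatorname{Re}\beta\to\pm\infty$, uniformly for $|\operatorname{Im}\beta|\le3$. Fourier inversion and a shift of contour give
$$
\mathcal R(t)=\int_{\mathbb R}\widehat G(\omega)\,t^{-1-i\omega}\,d\omega,\qquad |\widehat G(\omega)|\le Ce^{-3|\omega|}.
$$
The binomial series is $(1-p)^{-1-i\omega}=\sum_{j\ge0}b_j(\omega)p^j$, with
$$
b_j(\omega)=\prod_{l=1}^j\Big(1+\frac{i\omega}l\Big),\qquad |b_j(\omega)|^2\le\frac{\sinh\pi\omega}{\pi\omega}\le e^{\pi|\omega|}.
$$
Set $\phi_{\omega,j}(x)=x_0^{-1-i\omega}X^{\otimes j}$. The vector $(\phi_{\omega,j})_{j\ge0}$ has norm $1$, and by (4) its derivative has norm at most $|\omega|+3$. Define
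$$
A_2=\big(e^{|\omega|}\widehat G(\omega)b_j(\omega)\phi_{\omega,j}\big)_{\omega,j},\qquad B_2=\big(e^{-|\omega|}\,\overline{\phi_{\omega,j}}\big)_{\omega,j}
$$
in $L^2\big(d\omega;\bigoplus_j(\mathbb C^m)^{\otimes j}\big)$, equipped with the real part of its Hermitian product. Then $\mathcal R(t)=\langle A_2(x),B_2(y)\rangle$. Since $\pi/2<2$, the norms $\|\partial A_2\|$, $\|B_2\|$ and $\|\partial B_2\|$ are at most $C$.

**Conclusion.** Let $A=(A_1,A_2)$ and $B=(B_1,B_2)$, and let $C'$ be a universal Lipschitz constant for $A$. Take $\Phi=A/C'$, $\theta=C'(B-B(o))$ and $\varphi=\frac12(\alpha^2-\alpha(o)^2)$. ∎

**Lemma 3.2 (Quadratic width).** *Let $\mathcal Y\subset\mathbb H^m$ be finite and let $E=\operatorname{span}\theta(\mathcal Y)$. For a universal $C_1$, the symmetric convex set*
$$
K=\big\{\xi\in E:\ |\langle\xi,\theta(y)\rangle|\le C_1\sqrt m\,(1+\operatorname{dist}(o,y))^2\ \text{ for all }y\in\mathcal Y\big\}
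$$
*has standard Gaussian measure at least $1/2$.*

*Proof.* For $t\le1\le R$, comparing volumes shows that $B(o,R)$ is covered by at most $(2e^{2R}/t)^m$ balls of radius $t$. Let $\xi$ be standard Gaussian in $E$, and let $S_R$ be the maximum of $|\langle\xi,\theta(y)\rangle|$ over $(\mathcal Y\cup\{o\})\cap B(o,R)$. Proposition 3.1 and Dudley's bound give
$$
\mathbb ES_R\le CR^{3/2}\int_0^1\sqrt{m\,(2R+\log(2/t))}\,dt\le C\sqrt m\,R^2 .
$$
Moreover, $S_R$ is $CR^{3/2}$-Lipschitz in $\xi$. By Gaussian concentration, $\mathbb P(S_R>C_1\sqrt mR^2)\le4^{-R}$ once $C_1$ is large enough. Sum over $R=1,2,\dots$. ∎

## 4 A centroid method and the upper bound

### 4.1 The prior

We need a log-concave density with bounded variance that can be translated cheaply along the features.

**Lemma 4.1.** *Let $K\subseteq\mathbb R^d$ be closed, convex and symmetric, with standard Gaussian measure at least $1/2$. Put*
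$$
\Psi(v)=\sup_{\xi\in K}\big(\langle\xi,v\rangle-\tfrac12|\xi|^2\big),
$$
*and let $V$ have density proportional to $e^{-\Psi}$. Then, for every $v\in\mathbb R^d$,*
$$
\mathbb E\langle v,V\rangle^2\le4\pi|v|^2,\qquad
\mathbb E\big[\Psi(V+v)-\Psi(V)\big]\le\min\Big\{\tfrac12|v|^2,\ \sup_{\xi\in K}\langle\xi,v\rangle\Big\}.
$$

*Proof.* The function $\Psi$ is even and convex, and $e^{-\Psi}$ is integrable because $0$ is interior to $K$. The gradient of $\Psi$ is the projection onto $K$. This map is odd and $1$-Lipschitz, and takes values in $K$. Since $V$ is symmetric, the second inequality follows.

The transform $\Psi^*$ equals $\frac12|\xi|^2$ on $K$ and $+\infty$ elsewhere. The Santaló inequality thus gives $\int e^{-\Psi}\le2(2\pi)^{d/2}$. As $\Psi(v)\le\frac12|v|^2$, the integral of $e^{-\Psi}$ over any hyperplane through $0$ is at least $(2\pi)^{(d-1)/2}$. So every one-dimensional marginal of $V$ has density at least $(8\pi)^{-1/2}$ at $0$. Hensley's inequality gives the variance bound. ∎

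### 4.2 The algorithm

Take $M=1$, and put $\delta=\epsilon r$ and $\eta=\delta/21$. Let $\mathcal Y$ be a finite $\delta/(2\sqrt n)$-net of $B(o,r)\subset\mathbb H^m$. Define $E$ and $K$ by Lemma 3.2, and $\Psi$ by Lemma 4.1. For $v=(v_1,\dots,v_n)\in E^n$, set
$$
U_v(x)=\tfrac12\operatorname{dist}(x,x_{\rm ref})^2+\eta\sum_{\nu=1}^n\langle\Phi(x_\nu),v_\nu\rangle .
$$
By (factorization), $U_v$ is a finite linear combination of squared distances in the factors, plus a constant. It is therefore smooth. Its second term is $\eta|v|$-Lipschitz, so $U_v$ attains its minimum.

Let $w_0$ be the probability density on $E^n$ proportional to $\exp(-\sum_\nu\Psi(v_\nu))$. For $t=0,1,\dots$, do the following.

1. Compute the centroid $\bar v^t$ of $w_t$.
2. Query a minimizer $x^t$ of $U_{\bar v^t}$, and receive a subgradient $g^t$.
3. Put $\Lambda_t(v)=-\langle g^t,\nabla U_v(x^t)\rangle$ and $w_{t+1}=w_t\exp\big(-[1+4\Lambda_t/\delta]_+\big)$.

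The function $\Lambda_t$ is affine. It is $\eta$-Lipschitz because $\|g^t\|\le1$, and it vanishes at $\bar v^t$. Each $w_t$ is log-concave.

**Theorem 4.2 (Upper bound).** *For all $m,n,r$ and $0<\epsilon<1$, one of the first $C(\epsilon^{-2}+r\sqrt m/\epsilon)$ queries satisfies $f(x^t)-f^*\le\epsilon r$.*

*Proof.* Suppose the first $T$ queries fail. We bound $Z_T=\int w_T$ from both sides.

**The mass decreases.** By Grünbaum's inequality, $\{\Lambda_t\ge0\}$ carries at least a fraction $1/e$ of the mass of $w_t$. The update multiplies this part by at most $1/e$. Since $1-e^{-1}(1-e^{-1})<e^{-1/4}$, we obtain $\log Z_T\le-T/4$.

**Mass survives near the minimizer.** Choose $y\in\mathcal Y^n$ within $\delta/2$ of a minimizer in $B(x_{\rm ref},r)$. With $d_\nu=\operatorname{dist}(o,y_\nu)$, we have $\sum_\nu d_\nu^2\le4r^2$. Set $v^*_\nu=\theta(y_\nu)/\eta$. Then $U_{v^*}$ equals $\frac12\operatorname{dist}(\cdot,y)^2$ up to a constant, so for $t<T$,
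$$
\Lambda_t(v^*)=\langle g^t,\log_{x^t}y\rangle\le f(y)-f(x^t)\le-\delta/2 .
$$
Keep the transcript fixed, let $V$ have density $w_0$, and put $\Xi_t=4(\Lambda_t(v^*+V)-\Lambda_t(v^*))/\delta$. The blocks of $V$ are independent and centered, so Lemma 4.1 gives
$$
\mathbb E\big[1+4\Lambda_t(v^*+V)/\delta\big]_+\le\mathbb E[\Xi_t-1]_+\le\tfrac14\mathbb E\,\Xi_t^2\le16\pi\eta^2/\delta^2\le\tfrac18 .
$$
Translating the integral $Z_T$ by $v^*$ and applying Jensen's inequality, we find
$$
\log Z_T\ge-\frac T8-\sum_{\nu=1}^n\mathbb E\big[\Psi(V_\nu+v_\nu^*)-\Psi(V_\nu)\big].
$$

**Summing over the factors.** If $d_\nu\le1$, the $\nu$th term is at most $\frac12|v^*_\nu|^2\le Cd_\nu^2/\delta^2$. If $d_\nu>1$, it is at most $\sup_{\xi\in K}\langle\xi,v_\nu^*\rangle\le C\sqrt m\,d_\nu^2/\delta$. Hence
$$
T\le C\Big(\frac{r^2}{\delta^2}+\frac{\sqrt m\,r^2}{\delta}\Big)=C\Big(\frac1{\epsilon^2}+\frac{r\sqrt m}\epsilon\Big).\qquad∎
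$$

**Remark 4.3 (Mixed curvatures).** For a factor of dimension $m_\nu$ and curvature $-\kappa_\nu^2$, divide $\Phi$ and $\theta$ by $\kappa_\nu$, keep the same $K$, and split the cases at $\kappa_\nu d_\nu=1$. For a Euclidean factor, use $\Phi(x)=-x$, $\theta(y)=y$ and $K=E$. The same proof gives $C(\epsilon^{-2}+r\epsilon^{-1}\max_\nu\kappa_\nu\sqrt{m_\nu})$. Thus $O(\epsilon^{-2}+r\sqrt\varrho/\epsilon)$ queries suffice on any product of Euclidean and hyperbolic spaces with *Ricci* curvature at least $-\varrho$.

## 5 A hard function on one factor

We work in the half-space model of $\mathbb H^{q+1}$, with $q\ge1$. Write $|u|_\square=\sqrt q\max_i|u_i|$, so that $|u|\le|u|_\square$.

### 5.1 Nested cubes

Let $\ell_j=1000^{-j}$. A *code* is a sequence of signs $\sigma_j\in\{\pm1\}^q$ and shifts $\xi_j\in[-\frac1{50},\frac1{50}]^q$, for $j\ge0$. It determines the points
$$
c_0=0,\qquad \hat c_j=c_j+\ell_j\sigma_j/\sqrt q,\qquad c_{j+1}=\hat c_j+\ell_j\xi_j/\sqrt q,\qquad u^*=\lim_jc_j .
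$$
Summing a geometric series shows that
$$
|v-\hat c_j|_\square\le0.03\,\ell_j\qquad\text{for }v\in\{u^*\}\cup\{c_l,\hat c_l:l>j\}. \tag{7}
$$
Put $\Delta(u)=|u-u^*|_\square$.

The hard function will equal $\log z$ on the vertical line above $u^*$. By (1), $\log z$ is concave along geodesics. We correct this with a *core* near the line and a *wall* away from it.

### 5.2 The core

Define $p_j(u)=|u-\hat c_j|_\square/\ell_j$ and $\rho_j(u)=(\ell_j^2+|u-c_j|^2)^{1/2}$, and set
$$
N_j=\rho_j^{3/2}+20\,\ell_j^{3/2}\big(p_j-\tfrac12\big),\qquad N=\sup_jN_j. \tag{core}
$$
Expanding the maximum in $|\cdot|_\square$ writes $N_j$ as a maximum of $2q$ smooth functions, which we call its *branches*.

**Lemma 5.1.**

1. *If $\bar p\ge\max\{p_j(u),1\}$, then $N_l(u)\le\rho_j(u)^{3/2}+20\ell_j^{3/2}(\bar p-\frac12)$ for all $l\ge j$.*
2. *The function $N$ is continuous, and $|u-u^*|^{3/2}\le N(u)\le C\Delta(u)^{3/2}$.*
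3. *If $u\ne u^*$, the supremum is attained. Every branch $\widetilde N$ attaining it satisfies, at $u$,*
$$
|\nabla\widetilde N|\le C\sqrt{q\Delta},\qquad \tfrac43\widetilde N^{1/3}D^2\widetilde N\succeq\tfrac14\,\mathrm{Id}.
$$

*Proof.* For (1), the case $l=j$ is immediate, so let $l>j$. By (7), $\rho_l\le\rho_j+2\ell_j$ and $\rho_l\le2\bar p\ell_j$. Hence
$$
\rho_l^{3/2}-\rho_j^{3/2}\le3\ell_j\rho_l^{1/2}\le5\bar p\,\ell_j^{3/2}.
$$
Also $20\ell_l^{3/2}p_l=20\ell_l^{1/2}|u-\hat c_l|_\square\le2\bar p\,\ell_j^{3/2}$. Part (1) follows from $7\bar p\le20(\bar p-\frac12)$.

The lower bound in (2) holds because $N_j(u)\to|u-u^*|^{3/2}$. Since $\rho_j\le\ell_j(p_j+2)$, we have $N_j(u)<0$ whenever $p_j(u)\le\frac14$. In particular $N(u^*)=0$, by (7).

Now let $u\ne u^*$. For large $j$ we have $p_j>1$ near $u$, so by part (1), $N$ is a finite maximum near $u$. Let $j$ be any index attaining it. As $N(u)>0$, we have $p_j>\frac14$. Then (7) gives
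$$
\ell_jp_j\le2\Delta,\qquad \ell_j\le\rho_j\le9\ell_jp_j\le18\Delta .
$$
This proves the upper bound in (2), and hence continuity at $u^*$. It also gives
$$
|\nabla\widetilde N|\le\tfrac32\rho_j^{1/2}+20\sqrt{q\ell_j}\le C\sqrt{q\Delta}.
$$

Finally, $D^2\widetilde N=D^2(\rho_j^{3/2})\succeq\frac34\rho_j^{-1/2}\mathrm{Id}$, so it remains to show that $N(u)\ge\rho_j^{3/2}/64$. This is clear if $p_j\ge\frac12$. If $\frac14<p_j<\frac12$, then $\rho_j^{3/2}\le4\ell_j^{3/2}$, while (7) gives
$$
N(u)\ge N_{j+1}(u)\ge20\,\ell_{j+1}^{1/2}\,\ell_j/5\ge\ell_j^{3/2}/8.\qquad∎
$$

### 5.3 The wall

Fix a smooth $\chi:\mathbb R\to[-1,1]$ equal to $-1$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Define
$$
P_j(u,z)=|u-c_j|_\square+3\ell_j\,\chi\Big(\frac{|u-c_{j+1}|^2+z^2}{(\ell_j/250)^2}\Big),\qquad P=\sup_jP_j. \tag{wall}
$$
Each $P_j$ also has $2q$ smooth branches. Call $\mathcal K_j=\{|u-c_{j+1}|^2+z^2\le(\ell_j/250)^2\}$ the $j$th *keyhole*. Outside it, $P_j$ equals
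$$
\bar P_j(u)=|u-c_j|_\square+3\ell_j,
$$
which involves neither $\sigma_j$ nor $\xi_j$. By (7),
$$
P_l\le\bar P_l\le\bar P_j\qquad(l\ge j). \tag{8}
$$
Every point has a neighborhood that misses $\mathcal K_j$ for all large $j$. Thus $P$ is locally a finite maximum, and $P>\Delta$.

Consider the line $u=u^*$. If $z\le\ell_j/500$, the cutoff equals $-1$ and $P_j<0$. Otherwise $P_j\le5\ell_j\le2500z$. So
$$
P(u^*,z)\le2500\,z. \tag{9}
$$

**Lemma 5.2.** *There is a universal $\Gamma\ge2500$ with the following property. Let $\widetilde P$ be a branch of some $P_j$, and put $s=\widetilde P/(\Gamma\sqrt q\,z)$. At every point where $s\ge1/\sqrt q$, along every unit-speed geodesic,*
$$
|(\operatorname{arcsinh}s)'|\le1,\qquad (\operatorname{arcsinh}s)''\ge\frac{|a|^2}{3\sqrt q}.
$$

*Proof.* Let $V=\widetilde P/(\Gamma\sqrt q)$, so that $|V_u|\le C/\Gamma$. Outside $\mathcal K_j$, both $V_z$ and $D^2V$ vanish. Inside it,
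$$
|V_z|+z\|D^2V\|_{\rm op}\le\frac{Cz}{\Gamma\sqrt q\,\ell_j}.
$$
There we also have $z\le\ell_j$ and $\widetilde P\le5\sqrt q\,\ell_j$, so $1+s\le2\ell_j/z$. For $\Gamma$ large enough, it follows that
$$
|V_u|\le\frac1{10},\qquad |V_z|+z\|D^2V\|_{\rm op}\le\frac1{20\sqrt q\,(1+s)} .
$$

Put $\tilde s=s-V_z$, so that $\tilde s^2\le s^2+0.11$. By (2) and the inequality $\frac15|a||\tilde s|\le\frac1{50}+\frac12\tilde s^2|a|^2$,
$$
s'^2\le0.03+\tilde s^2\big(1-\tfrac12|a|^2\big)\le\tfrac14+s^2\big(1-\tfrac12|a|^2\big).
$$
This proves the first claim. Equation (2) also gives $|s''-s|(1+s^2)\le(1+s)/(20\sqrt q)\le s/10$. Therefore
$$
(\operatorname{arcsinh}s)''=\frac{s(1+s^2-s'^2)+(s''-s)(1+s^2)}{(1+s^2)^{3/2}}
\ge\frac{s(1+s^2|a|^2)}{2(1+s^2)^{3/2}}\ge\frac{s|a|^2}{2\sqrt{1+s^2}}\ge\frac{|a|^2}{3\sqrt q}.\qquad∎
$$

### 5.4 Joining the core and the wall

Put $\varkappa=P/(\Gamma z)$ and $I=4N^{4/3}/z^2$. Where $\varkappa\le2$ we have $\Delta\le2\Gamma z$, and hence $I\le C\Gamma^2$ by Lemma 5.1. Fix a universal $\lambda\ge3$ such that $I<\lambda/3$ on that region. Define
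$$
W=\lambda\sqrt q\Big(\operatorname{arcsinh}\frac{\varkappa}{\sqrt q}-\operatorname{arcsinh}\frac1{\sqrt q}\Big),\qquad
h=\log z+\max\big\{\min\{I,\lambda/3\},\,W\big\}. \tag{hard function}
$$

**Proposition 5.3.** *For every code, $h$ is g-convex and $C_0\sqrt q$-Lipschitz, where $C_0\ge1$ is universal. Moreover,*
$$
h(u^*,z)=\log z,\qquad h\ge\log(P/\Gamma).
$$

*Proof.* Where $\varkappa\ge1$,
$$
W=\lambda\int_1^\varkappa(1+v^2/q)^{-1/2}dv\ge\tfrac\lambda2\log\varkappa. \tag{10}
$$
Together with $h\ge\log z$, this gives $h\ge\log(P/\Gamma)$. The identity on the line follows from $N(u^*)=0$ and (9).

The function $h$ is continuous. We exhibit a support at each point $x=(u,z)$ and apply Lemma 2.1.

**The wall is active.** Suppose $W\ge\min\{I,\lambda/3\}$ at $x$. Then $W\ge0$, so $\varkappa\ge1$. In $\log z+W$, replace $P$ by any branch attaining it at $x$. This gives a support. By (1) and Lemma 5.2, its second derivative is at least $(\lambda/3-1)|a|^2\ge0$. Its gradient has norm at most $1+\lambda\sqrt q$.

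**The core is active.** Otherwise $W<\lambda/3$, so $\varkappa<2$ by (10). Thus $I<\lambda/3$ near $x$, and $\Delta\le2\Gamma z$.

If $u\ne u^*$, take the support $\log z+4\widetilde N^{4/3}/z^2$, where $\widetilde N$ is any branch attaining $N(u)$. Its second derivative is nonnegative by (1), (3) and Lemma 5.1. Its gradient has norm at most $1+C(\sqrt q\,\Delta/z+\Delta^2/z^2)\le C\sqrt q$.

If $u=u^*$, take the support $\log z+4|u-u^*|^2/z^2$. Its second derivative at $x$ is $7|a|^2$, and its gradient has norm $1$. ∎

## 6 The resisting oracle and the lower bound

### 6.1 One sign per query

Write $t=jq+i$ with $0\le i<q$. A *state of age $t$* fixes $(\sigma_l,\xi_l)$ for all $l<j$, fixes $i$ coordinates of $\sigma_j$, and lists $i$ marked points. A code is *compatible* with the state if it agrees with the fixed data and $\mathcal K_j$ contains no marked point.

For any $\sigma_j$ and any $q$ or fewer points, some $\xi_j$ makes $\mathcal K_j$ avoid them all. Indeed, $c_{j+1}$ ranges over a cube of side $\ell_j/(25\sqrt q)$, and each point excludes at most a ball of radius $\ell_j/250$. The ratio of their volumes is at most $(\sqrt{2\pi e}/10)^q<2^{-q}<1/q$. In particular, every state has compatible codes.

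**Lemma 6.1 (Worst-case answers).** *Given a state of age $t$ and a point $x$, there are a number $F$, a tangent vector $g$, and a state of age $t+1$ with the following properties.*

1. *Every code compatible with the old state satisfies $h(x)\le F$.*
2. *Every code compatible with the new state is compatible with the old one, and satisfies $h(x)=F$ and $g\in\partial h(x)$.*
3. *$F\ge-7t/q-\log\Gamma$.*

*Proof.* Let $x=(u,z)$ and $j=\lfloor t/q\rfloor$. Over the unfixed coordinates $\iota$ of $\sigma_j$ and the signs $\varsigma$, maximize
$$
\big|\sqrt q\,(u_\iota-c_{j,\iota})/\ell_j-\varsigma\big| .
$$
The maximum is at least $1$. Fix $\sigma_{j,\iota}=\varsigma$ for a maximizing pair, and mark $x$. If all $q$ signs are now fixed, choose $\xi_j$ so that $\mathcal K_j$ avoids the marked points, and then clear the list. This defines the new state.

Let $\bar p\ge1$ be the largest value of $p_j(u)$ permitted by the old signs. By Lemma 5.1(1) and (8), every code compatible with the old state satisfies
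$$
\begin{aligned}
N(u)&\le\max\big\{N_0(u),\dots,N_{j-1}(u),\ \rho_j(u)^{3/2}+20\ell_j^{3/2}(\bar p-\tfrac12)\big\},\\
P(x)&\le\max\big\{P_0(x),\dots,P_{j-1}(x),\ \bar P_j(u)\big\}.
\end{aligned}
$$
The right-hand sides depend only on $x$ and the old state. Substitute them into (hard function) to define $F$. Since $h(x)$ is nondecreasing in $N(u)$ and $P(x)$, property (1) holds.

For a code compatible with the new state, $p_j(u)=\bar p$, and this value is attained in a fixed coordinate. Also $P_j=\bar P_j$ near $x$. Both inequalities are therefore equalities. They are attained by branches whose germs are the same for all these codes, and $N(u)>0$ excludes $u=u^*$. The support constructed in Proposition 5.3 can thus be chosen independently of the code. Let $g$ be its gradient. This proves (2).

Finally, $F\ge\log(\bar P_j(u)/\Gamma)\ge\log(\ell_j/\Gamma)$, and $\log1000<7$. This proves (3). ∎

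Property (1) is what allows us to combine factors. A factor that is not used in an answer stays below its bound without revealing anything.

If $q+1<m$, place $\mathbb H^{q+1}$ in $\mathbb H^m$ as a totally geodesic submanifold with the same base point, and lift $h$ by Lemma 2.2. The added term is nonnegative and independent of the code. So Lemma 6.1 holds on $\mathbb H^m$ as well.

### 6.2 Combining the factors

**Theorem 6.2 (Lower bound).** *Let $k\ge1$ and $1\le q\le m-1$, and suppose that $D=r/\sqrt k$ is at least $D_0=4(2+\log\Gamma)$. For every deterministic algorithm on $(\mathbb H^m)^k$, there are a g-convex, $C_0\sqrt q$-Lipschitz function $f$ with a minimizer in $B(x_{\rm ref},r)$ and an oracle for $f$ such that the first $\lceil kqD/28\rceil$ queries all satisfy $f(x)-f^*\ge D/2$.*

*Proof.* We use one code per factor and the function
$$
f(x)=\max\big\{2-D,\ h_1(x_1),\dots,h_k(x_k)\big\}.
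$$
It is g-convex and $C_0\sqrt q$-Lipschitz. The point with coordinates $(u_\nu^*,e^{2-D})$ attains $f^*=2-D$. Each of its coordinates is within $|u^*_\nu|+D-2\le D$ of $o$, so the point lies in $B(x_{\rm ref},r)$.

Start every factor at age $0$. At a new query $x$, apply Lemma 6.1 to each $x_\nu$ to obtain $(F_\nu,g_\nu)$. Choose $\nu$ with the largest $F_\nu$, and update the state of *that factor only*. Answer with the value $F_\nu$ and the vector equal to $g_\nu$ in factor $\nu$ and zero elsewhere. A repeated query receives its earlier answer.

Before each of the queries under consideration, some factor has age at most $qD/28$. By property (3), the returned value is at least
$$
-D/4-\log\Gamma\ge(2-D)+D/2 .
$$
At the end, choose a compatible code in each factor. By properties (1) and (2), every answer is a correct value and subgradient of the resulting $f$. Complete the oracle with arbitrary subgradients at the remaining points. Being deterministic, the algorithm produces the same queries against this fixed oracle. ∎

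**Proof of Theorem 1.1.** The upper bound is the smaller of Theorem 4.2 and the subgradient bound.

For the lower bound, put $\epsilon_0=1/(4C_0)$ and
$$
J=\lfloor(4C_0\epsilon)^{-2}\rfloor,\qquad q=\min\{m-1,J\},\qquad k=\lfloor J/q\rfloor,\qquad D=r/\sqrt k .
$$
Then $J\ge c/\epsilon^2$ and $J/2\le kq\le J$. Consequently,
$$
kqD=r\sqrt q\sqrt{kq}\ge c\,\frac r\epsilon\min\Big\{\sqrt m,\frac1\epsilon\Big\}.
$$
It suffices to prove that $T^{(m)}_{\epsilon,r}\ge J$ and $T^{(m)}_{\epsilon,r}\ge c\,kqD$.

The first bound is the classical argument. Take $J$ factors and two opposite points $y^\pm$ at distance $r/\sqrt J$ from $o$. Consider the $1$-Lipschitz functions $\max_\nu\operatorname{dist}(x_\nu,y^{\varsigma_\nu})$, each of which attains its minimum $0$ in $B(x_{\rm ref},r)$. At each query, choose the unfixed factor and the sign giving the largest distance, and fix that sign. The maximum is then attained in a fixed factor, whatever the remaining signs are, and that factor supplies the answer. For $J$ queries the value is at least $r/\sqrt J>\epsilon r$.

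If $D<D_0$, the second bound follows from the first, since $kqD<D_0J$. If $D\ge D_0$, apply Theorem 6.2 with $M=C_0\sqrt q$. The gap is
$$
\frac D2=\frac{Mr}{2C_0\sqrt{kq}}\ge2\epsilon Mr,
$$
so $T^{(m)}_{\epsilon,r}\ge kqD/28$. ∎

**Remark 6.3 (A single factor).** Taking $k=1$ gives $\Omega(\zeta_r\min\{m,\epsilon^{-2}\})$ queries on $\mathbb H^m$, for $r\ge D_0$ and $\epsilon\le\epsilon_0$. In that range, dimension $\epsilon^{-2}$ already suffices for the lower bound of Criscitiello (2026) and Wu et al. (2026). The product of curvature and dimension in this bound is the one predicted by Criscitiello and Boumal (2023).

## 7 Perspectives

Remark 4.3 suggests a broader question. Do $O(\epsilon^{-2}+r\sqrt\varrho/\epsilon)$ queries suffice on every Hadamard manifold with Ricci curvature at least $-\varrho$, regardless of dimension? Our factorization uses the explicit form of hyperbolic distance, and we have no substitute even for powers of the space of $3\times3$ positive-definite matrices.

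Two narrower questions also remain. We do not know whether Theorem 4.2 can be achieved with polynomial work per query. And our lower bound needs many curved factors, so it does not determine whether the term $\zeta_r/\epsilon$ is necessary on $\mathbb H^2\times\mathbb R^n$.
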